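# Universal Robust Multidimensional Chinese Remainder Theorem: One Set of Moduli for Error Regions of Many Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moduli of a robust multidimensional (MD) Chinese remainder theorem (CRT) are usually designed for one norm on the remainder errors. For $L$ moduli of size $D\times D$ and determinant at most $N$, and an error region of volume $w$, a packing argument limits the dynamic range to $N(N/w)^{L-1}$. We ask whether one set of moduli can approach this limit for all norms at once. The error region is symmetric, convex, common to all remainders, and known only at reconstruction time. For $D\ge2$ and $L-1$ a positive multiple of $D$, we construct moduli that attain the limit up to a factor depending only on $D$ and $L$, for every such region of aspect ratio at most $(N/w)^{(1-\varepsilon)/(D-1)}$. Here $N/w$ must be large and, for integer moduli, at most a small power of $N$. The exponent $1/(D-1)$ is best possible. Under the same requirement, diagonal moduli and the standard common-factor moduli have dynamic range only $O(N(N/w)^{\varepsilon(L-1)})$. For $L=D+1$, the new moduli are also optimal up to a constant for unequal error bounds, provided that their spread is counted in the aspect ratio. If $D$ does not divide $L-1$, the loss is unbounded as the aspect ratio grows. All upper bounds concern exact recovery of the folding vectors under real-valued errors. We give a closed-form family for $D=2$, $L=3$, and an application to MD frequency estimation.

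## I. Introduction

The Chinese remainder theorem (CRT) recovers a large number from its remainders modulo several small ones, but it tolerates no error in them. The robust CRT gives up part of the dynamic range so that the folding numbers can still be found when every remainder has a small error [1], [2]. Its multidimensional (MD) version has integer matrices as moduli, and describes frequency estimation from several sub-Nyquist lattice samplers. It was first obtained for moduli that are a common left factor times pairwise commutative and coprime matrices [3]. Xiao, Huo, and Xia [4] removed this constraint. Their error bound is a quarter of a minimum distance of lattices generated by greatest common left divisors (gcld's) of pairs of moduli. It holds in any norm, and has a version with individual error bounds.

The paper [4] ends by asking how general moduli should be chosen to combine low sampling density with high robustness. Guo and Xia [5] asked the related question of whether non-diagonal moduli have a fundamental advantage over diagonal ones. They found no gain in the largest error-free dynamic range under a determinant constraint, and a gain in robustness from lattices with longer shortest vectors. In a fixed dimension, the latter gain is bounded by Hermite's constant. For given scalar moduli, the trade-off under unequal error bounds is characterized in [6].

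In these works the error model is given first. In a sampling system, however, the moduli are fixed in hardware, while the shape of the error region changes with the observation window. A condition on gcld lattices handles this badly, because a thin ellipsoid of very small volume can contain a shortest lattice vector.

In this paper, we construct moduli for which only the *volume* of the error region matters, over essentially the largest possible range of aspect ratios. For $D\ge2$ and $L\equiv1\pmod D$, and in the parameter range of Theorem 1, they reach the packing bound up to a constant factor. At the largest aspect ratios, diagonal and common-factor moduli lose almost all of their gain over a single sampler. The advantage of general moduli is therefore in the exponent of the dynamic range. The new moduli are decoded $D+1$ at a time, and we show that pairwise gcld conditions cannot give the same result. Theorem 2 shows that the condition on $L$ is necessary.

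We use three ideas from elsewhere.

- Division algebras give lattices with non-vanishing determinant, and this property makes space-time codes approximately universal [7]–[10].
- Projections of the cubic lattice approximate every lattice up to similarity [11]. Lemma 3 is a matrix counterpart with a different proof, and its nearly optimal accuracy is the main technical step. The sieve used there is related to [12].
- Ratner's theorem [13], [14] converts a bounded orbit into arithmetic structure, as in work on the Oppenheim conjecture. The closest use known to us is that of Kim and Oh [15], for lattices of square matrices.

The rest of this paper is organized as follows. Section II fixes the model. Section III recalls earlier results and derives the upper bounds. Section IV gives the construction, the reconstruction algorithm, and an example. Section V proves that the condition on $L$ is necessary. Section VI treats frequency estimation, and Section VII concludes.

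*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\operatorname{cond}(A)$ is the ratio of the extreme singular values of $A$. The unit vectors are $e_1,\dots,e_D$. The unit ball of $\mathbb R^D$ is $\mathbb B$, and its volume is $\omega_D$. The covolume of a lattice $\Lambda$ is $\det\Lambda$. Throughout, $D\ge2$ and $L\ge2$.

## II. Preliminaries

We use the theorems of Minkowski and Mahler [16] without further reference.

1) *Moduli:* The moduli $M_1,\dots,M_L$ are nonsingular $D\times D$ integer matrices. We write $\mathcal L(M)=M\mathbb Z^D$ and $\mathcal F(M)=M[0,1)^D$. A gcld of $M_i$ and $M_j$ generates $\mathcal L(M_i)+\mathcal L(M_j)$. A least common right multiple (lcrm) $R$ of all the moduli generates $\bigcap_i\mathcal L(M_i)$. The sampling densities are $|\det M_i|$, and the dynamic range is $|\det R|$. By *real moduli* we mean integer moduli multiplied on the left by one nonsingular real matrix, as in [4, Sec. V]. All definitions and upper bounds below apply to them as well.

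2) *Error regions:* An error region is a compact convex set $B=-B\subset\mathbb R^D$ with nonempty interior, that is, a ball of some norm. Its *aspect ratio* $\kappa(B)$ is its Euclidean circumradius divided by its inradius. By John's theorem, there is a matrix $A$ with $B\subset A\mathbb B\subset\sqrt D\,B$. Then
$$|\det A|\le D^{D/2}\operatorname{vol}(B)/\omega_D,\qquad \operatorname{cond}(A)\le\sqrt D\,\kappa(B).\tag{1}$$

3) *Erroneous remainders:* For an unknown $m\in\mathbb R^D$ and errors $\Delta r_i\in B_i$, write
$$m+\Delta r_i=M_in_i+\tilde r_i,\qquad n_i\in\mathbb Z^D,\quad \tilde r_i\in\mathcal F(M_i).\tag{2}$$
The reconstruction range is given by $M_Ln_L\in\mathcal F(R)$. The moduli *correct* $(B_1,\dots,B_L)$ if, within this range, the $\tilde r_i$ always determine all the $M_in_i$. In that case
$$\tilde m=\frac1L\sum_{i=1}^L(M_in_i+\tilde r_i)\tag{3}$$
differs from $m$ by the average of the errors.

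*Remark:* In the integer model of [4], $m$ and the errors are integer vectors, and no error moves a remainder out of its parallelepiped. This is a special case of (2), so our positive results hold in that model. Our upper bounds refer to (2).

4) *Universal moduli:* The moduli are *$(w,\kappa)$-universal* if they correct $(B,\dots,B)$ for every error region with $\operatorname{vol}(B)\le w$ and $\kappa(B)\le\kappa$. The reconstruction algorithm may depend on $B$.

5) *Difference lattice:* Define
$$\pi(x_1,\dots,x_L)=(x_1-x_L,\dots,x_{L-1}-x_L)\in\mathbb R^{D\times(L-1)},$$
and let $\Lambda=\pi\big(\prod_i\mathcal L(M_i)\big)$. The quotient of $\Lambda$ by $\prod_{i<L}\mathcal L(M_i)$ is isomorphic to $\mathcal L(M_L)/\mathcal L(R)$. Hence
$$\det\Lambda=\frac{\prod_i|\det M_i|}{|\det R|}=:v^{L-1}.\tag{4}$$
Replacing the reference index $L$ by another index is a unimodular column operation.

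6) *Non-vanishing determinant:* There is a central division algebra of degree $D$ over $\mathbb Q$ that splits over $\mathbb R$. For example, take local invariants $1/D$ and $-1/D$ at two primes and zero elsewhere [17, Ch. 1]. An order in it is a full-rank lattice $\mathcal O\subset\mathbb R^{D\times D}$ on which the determinant is the reduced norm. Therefore
$$|\det Y|\ge1\qquad\text{for all }Y\in\mathcal O\setminus\{0\}.\tag{5}$$
We fix one such $\mathcal O$ for each $D$.

## III. Previous Results and Limits of the Robust MD-CRT

### A. Robust MD-CRT for general moduli

The *common-factor moduli* of [3] are $M_i=M\Gamma_i$, where the $\Gamma_i$ are pairwise commutative and coprime. They have $R=M\Gamma_1\cdots\Gamma_L$. For general moduli, the sufficient condition of [4] reads as follows.

**Proposition 1** ([4, Theorem 1])**.** *Suppose that, for some reference index $l$,*
$$4B\cap\big(\mathcal L(M_l)+\mathcal L(M_j)\big)=\{0\}\qquad\text{for all }j\ne l.\tag{6}$$
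*Then, within the reconstruction range for that reference, all $M_in_i$ can be determined from remainders whose errors lie in $B$.*

### B. An exact condition and its consequences

The next condition does not depend on an algorithm. Exact conditions for scalar moduli appear in [2], [6].

**Lemma 1.** *The moduli correct $(B_1,\dots,B_L)$ if and only if*
$$\Lambda\cap2\pi(B_1\times\dots\times B_L)=\{0\}.\tag{7}$$
*In that case, for every $l$,*
$$\prod_{i\ne l}\operatorname{vol}(B_i)\le v^{L-1}.\tag{8}$$

*Proof:* By (2),
$$\pi\big((M_in_i)_i\big)+\pi\big((\tilde r_i)_i\big)=\pi\big((\Delta r_i)_i\big).\tag{9}$$
Suppose that (7) holds and that $(n_i)$ and $(n_i')$ explain the same remainders. By (9), $M_in_i-M_in_i'$ does not depend on $i$. It therefore lies in $\mathcal L(R)$, and it is zero by the range condition.

Conversely, suppose that $\pi(x)=2\pi(b)\neq0$, with $x_i\in\mathcal L(M_i)$ and $b_i\in B_i$. Then $y=x_i-2b_i$ does not depend on $i$. The vector $0$ with errors $-b_i$ and the vector $y$ with errors $b_i$ have the same remainders. Their values of $\pi((M_in_i)_i)$ differ by $\pi(x)$. Translating each vector by an element of $\mathcal L(R)$ brings it into the range and preserves both facts.

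For (8), take $l$ as the reference. Then $\pi(\prod_iB_i)$ contains $\prod_{i\ne l}B_i$, and Minkowski's theorem applies. ∎

**Proposition 2.** *Let the moduli be $(w,\kappa)$-universal, with $|\det M_i|\le N$ for all $i$.*

1. *$|\det R|\le N(N/w)^{L-1}$. This already holds if $(B,\dots,B)$ is corrected for one region $B$ of volume $w$.*
2. *$\kappa^{D-1}\le2^DN/w$.*
3. *For diagonal moduli and for common-factor moduli,*
$$|\det R|\le N\left(\frac{2^DN}{w\kappa^{D-1}}\right)^{L-1}.$$
4. *If (6) holds for even one region of volume $w$, then $|\det R|\le2^D\kappa^{-(D-1)}N(N/w)^{L-1}$.*

*Proof:* By (4), $|\det R|\le N^L/v^{L-1}$. Part 1 thus follows from (8).

Suppose that $\Lambda$ contains a nonzero matrix whose columns lie on one line through the origin and have length at most $\ell$. Take the ellipsoid of volume $w$ with one semi-axis $a$ along this line and all other semi-axes $a/\kappa$. By (7), it cannot contain all the columns, so $a<\ell$. Hence
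$$w\kappa^{D-1}=\omega_Da^D\le\omega_D\ell^D.\tag{10}$$

A shortest nonzero vector of $\mathcal L(M_1)$, placed in the first column, has $\omega_D\ell^D\le2^DN$. This proves part 2.

For common-factor moduli, $\Lambda\subset\mathcal L(M)^{L-1}$, and the two lattices are equal by (4). Hence $v=|\det M|$, and (10) gives $w\kappa^{D-1}\le2^Dv$. For diagonal moduli, $\Lambda$ is a product of $D$ lattices of row vectors. One of them has covolume at most $v^{(L-1)/D}$, and so contains a nonzero row with entries at most $v^{1/D}$ in absolute value. Again $w\kappa^{D-1}\le2^Dv$. This proves part 3.

For part 4, we may assume that $l=L$. Every lattice in (6) has covolume at least $w$. The projection of $\Lambda$ onto its last $L-2$ columns therefore has covolume at least $w^{L-2}$. Its kernel is a lattice of first columns with covolume at most $v^{L-1}/w^{L-2}$. Applying (10) to a shortest nonzero vector of the kernel gives $w^{L-1}\kappa^{D-1}\le2^Dv^{L-1}$. ∎

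## IV. Universal Robust MD-CRT

We now show that parts 1 and 2 of Proposition 2 can be approached at the same time.

**Theorem 1.** *Let $D\ge2$, let $L-1$ be a positive multiple of $D$, and let $0<\varepsilon<1$. There are positive constants $c=c(D)$, $\theta=\theta(D,L)$, and $\rho_0=\rho_0(D,L,\varepsilon)$ with the following property. Suppose that $\rho_0\le N/w\le N^\theta$, and put*
$$\kappa=(N/w)^{(1-\varepsilon)/(D-1)}.$$
*Then there are integer moduli with $|\det M_i|\le N$ such that:*

1. *$|\det R|\ge c^LN(N/w)^{L-1}$.*
2. *The moduli are $(w,\kappa)$-universal.*
3. *If $L=D+1$, they correct $(\tau_1B,\dots,\tau_LB)$ for every error region $B$ and all positive $\tau_i$ satisfying*
$$\prod_{i\ne l}\operatorname{vol}(\tau_iB)\le w^{D},\qquad \kappa(B)\,\frac{\max_i\tau_i}{\min_i\tau_i}\le\kappa,\tag{11}$$
*where $\tau_l=\min_i\tau_i$.*

*Reconstruction is performed by Algorithm 1. For real moduli, the assumption $N/w\le N^\theta$ is not needed.*

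The idea is to make $\Lambda$ resemble a product of copies of $\mathcal O$. By (5), the columns of a nonzero element of $\mathcal O$ cannot all lie in an error region of small volume, whatever its shape. The resemblance cannot be exact, since $\Lambda$ always contains matrices of rank one. We therefore look for a generating set of $\mathcal O$ consisting of matrices extremely close to rank one.

### A. A sieve lemma

**Lemma 2.** *Fix $k\ge2$ and $C,\eta>0$, and let $Q$ be sufficiently large. Let $t_1,\dots,t_k$ be a basis of $\mathbb Z^k$, let $t_0\in\mathbb Z^k$, and let $H\ge Q^\eta$ be an integer. Suppose that all entries of the vectors in*
$$\mathcal C=\Big\{t_0+\sum_{j=1}^kh_jt_j:\ h_j\in\mathbb Z,\ 0\le h_j<2H\Big\}$$
*are at most $Q^C$ in absolute value. Let $d\le Q^C$ be a positive integer, and let $V_p$ be a proper subspace of $\mathbb F_p^k$ for each prime $p$.*

*(a) Some $y\in\mathcal C$ with all $h_j<H$ satisfies $y\bmod p\notin V_p$ for every $p\mid d$.*

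*(b) Suppose that an integer $2\times k$ matrix $\Phi$ of rank two, with entries at most $Q^C$ in absolute value, annihilates $V_p$ for every $p\nmid d$. Then some $y\in\mathcal C$ satisfies $y\bmod p\notin V_p$ for every prime $p$.*

*Proof:* Remove one residue class modulo each of $\mu$ primes from $H$ consecutive integers. By inclusion–exclusion, at least $H2^{-\mu}-2^\mu$ integers remain. If the primes divide a nonzero integer of size $Q^{O(1)}$, then $\mu=O(\log Q/\log\log Q)$, and this count is positive.

(a) For each $p\mid d$, the forbidden vectors $h$ satisfy a nontrivial affine equation modulo $p$. Assign $p$ to the last variable occurring in that equation. Choose $h_1,\dots,h_k$ in order. Each $h_j$ has to avoid one residue class for each prime assigned to it, which is possible by the count above.

(b) Choose $t\in\{t_1,\dots,t_k\}$ with $\Phi t\ne0$. The linear form $f(y)=\det(\Phi y,\Phi t)$ is nonzero. Let $d_1$ be $d$ times the absolute value of a nonzero coefficient of $f$, and let $p_0$ be the least prime not dividing $d_1$.

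Apply (a), with a larger $C$, to $d_1p_0$, using the kernel of $f$ as the subspace at $p_0$. We obtain $y$ with all $h_j<H$ that avoids $V_p$ for $p\mid d_1$ and has $f(y)\ne0$.

Now consider $y+ht$ for $0\le h<H$. If $p\nmid d_1f(y)$, then $f(y+ht)=f(y)\not\equiv0\pmod p$, so $y+ht$ avoids $V_p$. If $p\mid d_1$, then $y$ avoids $V_p$. If $p\nmid d_1$, then $\Phi t\not\equiv0\pmod p$, so $t$ avoids $V_p$. Thus each prime dividing $d_1f(y)$ excludes at most one residue class of $h$, and some $h$ remains. ∎

### B. Construction of the moduli

Split the indices $1,\dots,L-1$ into consecutive groups of size $D$, labelled by $\nu$. The reference index $L$ is shared by all groups. Let $\Lambda_\nu\subset\mathbb R^{D\times D}$ be the projection of $\Lambda$ onto the columns of group $\nu$.

**Lemma 3.** *Let $D,L,\varepsilon$ be as in Theorem 1, let $Q$ be sufficiently large, and put $\delta=Q^{3\varepsilon/4-D/(D-1)}$. There is a positive integer $q_0\le Q^{C(D,L)}$ such that, for every positive multiple $q$ of $q_0$, there are integer moduli $M_i=q(I+o(1))$ with the following properties.*

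*(a) $\Lambda=\prod_\nu\Lambda_\nu$, and $\det\Lambda_\nu=O\big((q/Q)^{D^2}\big)$.*

*(b) For every nonzero $X\in\Lambda_\nu$, there is a matrix $X^*$ with*
$$\|X^*-X\|=O(\delta\|X\|),\qquad|\det X^*|\ge\tfrac12(q/Q)^D.\tag{12}$$

*The implied constants depend only on $D$, and $o(1)$ refers to $Q\to\infty$.*

*Proof:* Put $k=D^2$, $H=\lceil Q^{\varepsilon/4}\rceil$, and $s=Q/H^2\ge1$. Within a group, we number the members $1,\dots,D$ and call the reference $D+1$. Define the row vectors
$$u_i=e_i^T\quad(i\le D),\qquad u_{D+1}=-(1,\dots,1).$$
They sum to zero, and the matrix with columns $x_i-x_{D+1}$ equals $\sum_{i=1}^{D+1}x_iu_i$.

*Step 1: Elements of $\mathcal O$ close to rank one.* Fix $i\le D+1$. Let $\Pi$ be the orthogonal projector onto the line of $u_i$, and set
$$g=s^{-1}\Pi+s^{1/(D-1)}(I-\Pi).$$
Since $\det g=1$, the lattice $\mathcal Og$ has the same covolume as $\mathcal O$. By (5), its nonzero elements have norm at least one. It therefore has a basis with norms $O(1)$, uniformly in $s$. Multiplying by $g^{-1}$ gives a basis $t_1,\dots,t_k$ of $\mathcal O$ with
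$$\|t_j\Pi\|=O(s),\qquad\|t_j(I-\Pi)\|=O(s^{-1/(D-1)}).$$

For $1\le a\le D$, round the coordinates of $Qe_au_i$ in this basis to obtain $t_0\in\mathcal O$. Let $\mathcal C_{i,a}$ be the corresponding box from Lemma 2. We have $Hs/Q=1/H$ and
$$Hs^{-1/(D-1)}/Q\le H^3Q^{-D/(D-1)}=O(\delta).$$
Hence every element of $\mathcal C_{i,a}$ has the form
$$Q\big[(e_a+O(1/H))\,u_i+O(\delta)\big].\tag{13}$$

Identify $\mathcal O$ with $\mathbb Z^k$ by a fixed basis. All the elements (13) then have coordinates $O(Q)$. For large $Q$, any selection of one element from each of the $k$ boxes with $i\le D$ is linearly independent.

*Step 2: Choosing generators of $\mathcal O$.* First choose $y_a\in\mathcal C_{D+1,a}$ for $a=1,\dots,D$, linearly independent modulo every prime. This is done one vector at a time by Lemma 2(b), with $d=1$ and $V_p$ the span of the earlier vectors. The matrix $\Phi$ exists by Cramer's rule whenever there are at most $k-2$ earlier vectors. These $D$ vectors will be used in all groups.

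We next treat the groups in order. For the current group $\nu$, we choose $y_{D+1},\dots,y_{D+k}$, one from each box with $i\le D$. Let $\mathcal O_\nu$ be the subgroup generated by these $k$ vectors, and let $d_\nu=[\mathcal O:\mathcal O_\nu]=O(Q^k)$. Let $d$ be the product of the indices of the earlier groups.

When choosing $y_j$, we require it to avoid the span of $y_{D+1},\dots,y_{j-1}$ modulo every $p\mid d$. For primes $p\nmid d$, we impose the following conditions.

- If $j\le k-1$, then $y_j$ avoids the span of $y_1,\dots,y_{j-1}$ modulo every such $p$.
- If $j=k$, it avoids that span modulo the least such $p$. Consequently $d'=\det(y_1,\dots,y_k)\ne0$.
- If $j=k+1$, it avoids the span of $y_1,\dots,y_{k-1}$ modulo every such $p$ dividing $d'$.

Lemma 2(b) provides $y_j$ for $j\le k-1$, and Lemma 2(a) does so for all larger $j$.

Modulo $p\mid d$, the vectors $y_{D+1},\dots,y_{D+k}$ form a basis, so $\gcd(d_\nu,d)=1$. Modulo any other prime, either $y_1,\dots,y_k$ or $y_1,\dots,y_{k-1},y_{k+1}$ form a basis. Thus $y_1,\dots,y_{D+k}$ generate $\mathcal O$.

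For the current group, let $G_i:\mathbb R^D\to\mathbb R^{D\times D}$ be the linear map sending $e_a$ to the element chosen from $\mathcal C_{i,a}$. We have shown that
$$\sum_{i=1}^{D+1}G_i\mathbb Z^D=\mathcal O.\tag{14}$$
The map $G_{D+1}$ is the same for all groups, and the $d_\nu$ are pairwise coprime.

*Step 3: From generators to moduli.* By (13), there are matrices $A_i=I+O(1/H)$ such that $F_i=Q^{-1}G_iA_i^{-1}$ satisfies
$$F_iz=zu_i+O(\delta\|z\|).$$
The map $(z_1,\dots,z_D)\mapsto\sum_{i\le D}F_iz_i$ is thus within $O(\delta)$ of the identity on $\mathbb R^{D\times D}$. Hence there are unique matrices $S_i=I+O(\delta)$ with $\sum_{i\le D}F_iS_i=-F_{D+1}$. Put $S_{D+1}=I$, and define
$$\Psi(z_1,\dots,z_D)=\sum_{i\le D}F_iS_iz_i,\qquad P_i=QS_i^{-1}A_i.$$
Then $\Psi$ is within $O(\delta)$ of the identity, and $\Psi(zu_i)=F_iS_iz$ for all $i\le D+1$. It follows that
$$\Psi(P_izu_i)=G_iz,\qquad1\le i\le D+1.\tag{15}$$

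Let $K_i=P_i^{-1}P_{D+1}=I+o(1)$. Since $\sum_iu_i=0$, (15) gives
$$\sum_{i\le D}G_iK_i=-G_{D+1}.$$
In the coordinates of $\mathcal O$, this is a nonsingular linear system with integer coefficients of size $O(Q)$. The matrices $K_i^{-1}$ of all groups are therefore rational, with a common denominator $q_0\le Q^{C(D,L)}$. We define
$$M_i=qK_i^{-1}=(q/Q)A_{D+1}^{-1}P_i.\tag{16}$$
These are integer matrices, and the reference modulus is $qI$ in every group.

*Step 4: The difference lattice.* By (15) and (16),
$$\sum_{i=1}^{D+1}M_iz_iu_i=(q/Q)A_{D+1}^{-1}\Psi^{-1}\Big(\sum_{i=1}^{D+1}G_iz_i\Big).$$
Together with (14), this gives
$$\Lambda_\nu=(q/Q)A_{D+1}^{-1}\Psi^{-1}(\mathcal O).$$
The covolume bound in (a) follows. For (b), take $X^*=A_{D+1}^{-1}\Psi(A_{D+1}X)$. It is a nonzero element of $(q/Q)A_{D+1}^{-1}\mathcal O$, so (5) applies.

Finally, prescribe an element $Y_\nu\in\mathcal O$ for each group. By (14), there is $z^{(\nu)}\in\mathbb Z^D$ with $Y_\nu-G_{D+1}z^{(\nu)}\in\mathcal O_\nu$. Choose one $z$ with $z\equiv z^{(\nu)}\pmod{d_\nu}$ for all $\nu$. Then $Y_\nu-G_{D+1}z\in\mathcal O_\nu$ for all $\nu$. Hence $\Lambda=\prod_\nu\Lambda_\nu$. ∎

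### C. Proof of Theorem 1 and the reconstruction algorithm

*Proof of Theorem 1:* Define $Q$ by $Q^D=c_1N/w$, where $c_1=c_1(D)\le1$ is chosen below. If $\theta$ is small and $\rho_0$ is large, the interval $[N^{1/D}/4,N^{1/D}/2]$ contains a multiple $q$ of $q_0$. For real moduli, any $q$ in this interval may be used, by scaling. Take the moduli of Lemma 3. Then
$$\frac{N}{2\cdot4^D}\le|\det M_i|\le N,\qquad\frac{w}{4^Dc_1}\le(q/Q)^D\le\frac w{c_1}.$$
Lemma 3(a) gives $v=O(w/c_1)$, so part 1 follows from (4). We also have $\delta\kappa\to0$ as $N/w\to\infty$.

We prove parts 2 and 3 together, taking all $\tau_i=1$ in part 2. Fix a group together with the reference, and let $l$ be an index with the smallest $\tau_i$ among these $D+1$ indices. Let $U$ be the unimodular matrix that changes the reference to $l$, so that $XU$ has columns $x_i-x_l$ for $i\ne l$. Take $A$ from (1), and put
$$T=\operatorname{diag}(\tau_i)_{i\ne l}\,U^{-1},\qquad\|X\|_*=\|A^{-1}XT^{-1}\|.\tag{17}$$
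In both parts, the hypotheses give
$$|\det A\det T|=O(w),\qquad\operatorname{cond}(A)\operatorname{cond}(T)=O(\kappa).$$
Since $\Delta r_i-\Delta r_l\in2\tau_iB$, the matrix of error differences of the group has $\|\cdot\|_*$-norm at most $2\sqrt D$.

Now let $X\in\Lambda_\nu$ be nonzero. By (12), for large $\rho_0$,
$$\|X^*-X\|_*=O(\delta\kappa)\|X\|_*\le\|X\|_*.$$
Every $D\times D$ matrix $Z$ satisfies $\|Z\|^D\ge|\det Z|$. Therefore
$$(2\|X\|_*)^D\ge\|X^*\|_*^D\ge\frac{|\det X^*|}{|\det A\det T|}\ge\frac{c_2}{c_1},$$
where $c_2>0$ depends only on $D$. Choose $c_1$ so small that this forces $\|X\|_*>4\sqrt D$.

Then (7) holds, and Lemma 1 proves parts 2 and 3. Moreover, by (9), a closest point search in the norm (17) finds the differences $M_in_i-M_Ln_L$ in each group. ∎

**Algorithm 1**

1. Form the norm (17) from $B$ and the error bounds.
2. For each group, let $Y_\nu$ have columns $\tilde r_i-\tilde r_L$. Find $X\in\Lambda_\nu$ minimizing $\|X+Y_\nu\|_*$, and call its columns $\xi_i$.
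3. Use the error-free MD-CRT [3] to find $z\in\mathcal F(R)$ with $z\equiv0\bmod M_L$ and $z\equiv-\xi_i\bmod M_i$ for $i<L$.
4. Set $M_Ln_L=z$ and $M_in_i=z+\xi_i$, and output (3).

The algorithm solves $(L-1)/D$ closest vector problems of dimension $D^2$ and one error-free MD-CRT.

*Remark:* For the $\kappa$ of Theorem 1, part 3 of Proposition 2 limits diagonal and common-factor moduli to a dynamic range of $O(N(N/w)^{\varepsilon(L-1)})$, whatever algorithm is used. Also, since $v=O(w)$, the volume condition in (11) matches the necessary condition (8) up to a constant.

*Remark:* Larger densities can be obtained with the same $w$ and $\kappa$. Replace $M_i$ by $p_iM_i$, where the $p_i$ are distinct primes not dividing $\det R$. Given $x_i\in\mathcal L(M_i)$, choose $y\in\mathcal L(R)$ with $y\equiv-x_i\pmod{p_i}$ for all $i$. Then $x_i+y\in\mathcal L(p_iM_i)$, so $\Lambda$ is unchanged. By (4), primes of comparable size keep the dynamic range within a constant factor of the packing bound.

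For three moduli in the plane, there is a closed form that needs neither the sieve nor $\varepsilon$.

**Example 1.** Let $\alpha,\beta$ be positive integers with $\alpha^2-2\beta^2=\pm1$. Put $a=\alpha^2+2\beta^2$ and $b=\alpha\beta$, and take
$$C=\begin{pmatrix}a&\alpha^2\\ \alpha^2&a+\alpha^2\end{pmatrix},\qquad M_1=bC,\quad M_2=aC,\quad M_3=abI.$$
We claim that $v=ab\sqrt{10b^2+1}$, and that there is an absolute constant $c_0>0$ with the following property. The moduli correct $(\tau_1B,\tau_2B,\tau_3B)$ whenever all three regions lie in $c_0ab\,\mathbb B$ and
$$\tau\tau'\operatorname{vol}(B)\le v/40,\tag{18}$$
where $\tau,\tau'$ are the two largest bounds. By (8), the right side of (18) cannot be raised above $v$.

i) Identify $\mathbb Z^2$ with $\mathbb Z[\varphi]$, where $\varphi=(1+\sqrt5)/2$, using the basis $1,\varphi$. Write $\bar x$ for the Galois conjugate of $x$. Then $C$ is multiplication by $\gamma=\varphi^2\alpha^2+2\beta^2=a+\varphi\alpha^2$, and $\gamma\bar\gamma=10b^2+1$. The elements $a,b,\gamma$ are pairwise coprime. Hence $R=abC$, and (4) gives the value of $v$.

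ii) Define
$$F(x,y)=\big(b(\alpha x+2\beta y),\ a(\bar\varphi\beta x+\varphi\alpha y)\big).$$
This map sends $(\varphi^2\alpha,\beta)$, $(-2\beta,\alpha)$, and $(\alpha,\beta)$ to $(b\gamma,0)$, $(0,a\gamma/\varphi)$, and $(ab,ab)$. The latter three vectors generate $\Lambda$ over $\mathbb Z[\varphi]$. The former three generate $\mathbb Z[\varphi]^2$, because two of their minors are the coprime elements $a$ and $\varphi b$, up to sign. Hence $\Lambda=F(\mathbb Z[\varphi]^2)$.

iii) The matrix with columns $\xi,\zeta\in\mathbb Z[\varphi]$ has determinant $(\bar\xi\zeta-\xi\bar\zeta)/\sqrt5$. For $X=F(x,y)$, expansion gives
$$\det X=-ab^2(x\bar x-2y\bar y)+ab(\alpha^2-2\beta^2)\,\frac{\varphi\bar xy-\bar\varphi x\bar y}{\sqrt5}.\tag{19}$$
Since $2$ is inert in $\mathbb Z[\varphi]$, the integer $x\bar x-2y\bar y$ is nonzero unless $x=y=0$.

iv) In both real embeddings, $F$ has entries $O(\alpha^3)$ and determinant of order $\alpha^6$. The fraction in (19) is therefore $O(\|X\|^2/\alpha^6)$. It is at most $b/2$ in absolute value when $\|X\|$ is at most a sufficiently small multiple of $ab$. Every such nonzero $X\in\Lambda$ has $|\det X|\ge ab^2/2$.

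v) Any $z,z'\in B$ satisfy $|\det(z,z')|\le\operatorname{vol}(B)/2$. If $X=2\pi(z_1,z_2,z_3)$ with $z_i\in\tau_iB$, then by (18),
$$|\det X|\le4\sum_{i<j}|\det(z_i,z_j)|\le6\tau\tau'\operatorname{vol}(B)<ab^2/2.$$
Thus (7) holds, and the claim follows.

For instance, $(\alpha,\beta)=(7,5)$ gives
$$M_1=\begin{pmatrix}3465&1715\\1715&5180\end{pmatrix},\quad M_2=\begin{pmatrix}9801&4851\\4851&14652\end{pmatrix},\quad M_3=3465\,I.$$
Throughout the family, the gcld's of pairs are $C$, $bI$, and $aI$. Proposition 1 therefore certifies a Euclidean error radius of order $\alpha^2$, while the true radius is of order $\alpha^3$. ∎

## V. Necessity of the Condition on the Number of Moduli

**Theorem 2.** *Suppose that $D\ge2$ does not divide $L-1$. There is a function $\psi$, depending only on $D$ and $L$, with $\psi(\kappa)\to0$ as $\kappa\to\infty$, such that all $(w,\kappa)$-universal moduli with $|\det M_i|\le N$ satisfy*
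$$|\det R|\le\psi(\kappa)\,N(N/w)^{L-1}.$$

We use the description of groups of types A and C over number fields [17, Sec. 2.3], together with three published results.

- **(F1)** [13], [14, Prop. 3.2] Let $S\subset\mathrm{SL}_k(\mathbb R)$ be generated by unipotent one-parameter subgroups, and let $G$ be the smallest algebraic $\mathbb Q$-group containing $S$. The closure of the orbit $S\mathbb Z^k$ in the space of lattices is $G(\mathbb R)^\circ\mathbb Z^k$.
- **(F2)** [18, Sec. 3] Suppose that a simple complex Lie algebra acts irreducibly on $W$, and that a semisimple element has exactly two eigenvalues on $W$. Then $W$ is an exterior power of the standard representation of $\mathfrak{sl}_m$, a standard symplectic or orthogonal representation, or a spin or half-spin representation.
- **(F3)** [19] For a semisimple group over a number field, a variety of parabolic subgroups that has a point over every completion has a rational point.

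**Lemma 4.** *Let $\Lambda$ be a full-rank lattice in $\mathbb R^{D\times n}$. Suppose that $\|gX\|$ is bounded away from zero for $g\in\mathrm{SL}_D(\mathbb R)$ and nonzero $X\in\Lambda$. Then $D$ divides $n$.*

*Proof:* Let $S=\mathrm{SL}_D(\mathbb R)$ act on the left, and give $\mathbb R^{D\times n}$ the rational structure $\mathbb Q\Lambda$. Let $G$ be as in (F1). By minimality, it is connected and equals its commutator subgroup.

By (F1), $G(\mathbb R)^\circ$ cannot contract a nonzero lattice vector to zero. A nontrivial $\mathbb Q$-split torus would contract a rational weight vector. Hence $G$ contains no such torus, that is, $G$ is anisotropic.

It suffices to prove that $D^2\mid\dim V$ for each composition factor $V$ of the rational $G$-module $\mathbb Q\Lambda$. Replace $G$ by its image in $\mathrm{GL}(V)$. This image is semisimple and anisotropic, and it is the smallest $\mathbb Q$-group containing the image of $S$.

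The irreducible constituents $W$ of $V\otimes\mathbb C$ are Galois conjugate, so $\dim W\mid\dim V$. As an $S$-module, each $W$ is a sum of copies of $\mathbb C^D$. In particular,
$$h=\operatorname{diag}(D-1,-1,\dots,-1)\in\mathfrak{sl}_D$$
has exactly two eigenvalues on $W$.

*Step 1: Reduction to one simple factor.* Write $\operatorname{Lie}(G)_{\mathbb C}=\bigoplus_j\mathfrak g_j$ with $\mathfrak g_j$ simple, and write $W=\bigotimes_jW_j$ accordingly. Call $\mathfrak g_j$ active if $\mathfrak{sl}_D$ projects nontrivially to it. By minimality of $G$, every Galois orbit of simple ideals contains an active one.

Suppose that $\mathfrak g_j$ is active and $W_j$ is nontrivial. Then $\mathfrak{sl}_D$ acts trivially on the other tensor factors, since otherwise $h$ would have at least three eigenvalues. Hence $D\mid\dim W_j$. By Galois conjugation, this holds for every nontrivial $W_j$. If there are two nontrivial factors, we are done.

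Otherwise, each $W$ is a representation of a single simple ideal $\mathfrak g$, and the simple ideals form one Galois orbit. The simply connected cover of $G$ is then $\operatorname{Res}_{F/\mathbb Q}G_1$, where $G_1$ is absolutely almost simple and anisotropic over a number field $F$. Write $W=\mathbb C^D\otimes\mathbb C^t$, so that $\mathfrak{sl}_D\otimes I\subset\mathfrak g\subset\operatorname{End}(W)$.

*Step 2: Reduction to $\mathfrak g=\mathfrak{sl}(W)$.*

*Case A: $D\ge3$.* We use a standard argument for root-graded Lie algebras. As an $\mathfrak{sl}_D$-module,
$$\mathfrak g=(\mathfrak{sl}_D\otimes\mathcal A)\oplus(I\otimes\mathcal A_0)$$
for subspaces $\mathcal A,\mathcal A_0\subset\operatorname{End}(\mathbb C^t)$. The matrix units satisfy $[E_{12}\otimes x,E_{23}\otimes y]=E_{13}\otimes xy$, so $\mathcal A$ is a unital associative algebra.

The Lie algebra generated by $\mathfrak{sl}_D\otimes\mathcal A$ is a nonzero ideal of $\mathfrak g$, and hence equals $\mathfrak g$. Thus $\mathcal A$ acts irreducibly on $\mathbb C^t$. Burnside's theorem gives $\mathcal A=\operatorname{End}(\mathbb C^t)$, and so $\mathfrak g=\mathfrak{sl}(W)$.

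*Case B: $D=2$.* If $t$ is even, then $4\mid\dim V$. If $t=1$, then $\mathfrak g=\mathfrak{sl}(W)$. For odd $t\ge3$, we go through (F2).

- Spin and half-spin representations are excluded, because their dimensions are powers of two.
- Orthogonal representations are excluded. An $\mathfrak{sl}_2$-invariant nondegenerate symmetric form on $\mathbb C^2\otimes\mathbb C^t$ would give a nondegenerate alternating form on $\mathbb C^t$.
- The powers $\bigwedge^j\mathbb C^m$ with $2\le j\le m-2$ are excluded. The spectrum of $h$ on $\mathbb C^m$ is symmetric about zero and not identically zero. It thus has at least three values, or two values each of multiplicity at least two. In both cases, sums of $j$ eigenvalues take at least three values.
- In the symplectic case, $G_1$ is not split. It is therefore the unitary group of a Hermitian form on $\mathbb D^t$, for a quaternion division algebra $\mathbb D$ over $F$. Then $V\cong\mathbb D^t$, since both modules are irreducible over $\mathbb Q$ and share a complex constituent. So $4\mid\dim V$.

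The only remaining possibility is $\mathfrak g=\mathfrak{sl}(W)$.

*Step 3: Type A.* Put $m=\dim W$, which is a multiple of $D$. The group $G_1$ is either $\mathrm{SL}_r(\mathbb D)$ or the special unitary group of a Hermitian form on $\mathbb D^r$. Here $\mathbb D$ is a division algebra of degree $d$, with $rd=m$. Its center is $F$ in the first case and a quadratic extension $E/F$ in the second. As above, $V$ is $\mathbb D^r$ or its dual.

In the first case, anisotropy forces $r=1$, so $\dim V=[F:\mathbb Q]m^2$. In the second case, $\dim V=2[F:\mathbb Q]rd^2$, which is divisible by $m^2$ if $r\le2$.

It remains to exclude $r\ge3$ in the second case. Consider the parabolic subgroups that, over $\mathbb C$, stabilize a flag with dimensions $d$ and $m-d$. They form a variety over $F$. This variety has a point at every place split in $E$, because the local index of $\mathbb D$ divides $d$.

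At a nonsplit place, $\mathbb D$ splits, and $G_1$ is the special unitary group of an ordinary Hermitian form in $m$ variables. A point exists if the Witt index is at least $d$. At a finite place, this index is at least $\lceil(m-2)/2\rceil\ge d$. At a real place, $h$ is skew-adjoint for the form. Its $(-1)$-eigenspace is therefore totally isotropic, and it has dimension $m(D-1)/D\ge d$.

By (F3), $G_1$ has a proper parabolic subgroup over $F$. This contradicts anisotropy. ∎

*Proof of Theorem 2:* By (4) and (8), it suffices to show that the supremum of $w/v$ over all $(w,\kappa)$-universal moduli tends to zero as $\kappa\to\infty$. Suppose not. Then there is a sequence of such moduli with $\kappa\to\infty$ and $w/v\ge\omega_D\rho^D$, for a fixed $\rho>0$. Scale them so that $v=1$.

Let $g\in\mathrm{SL}_D(\mathbb R)$ have $\operatorname{cond}(g)\le\kappa$. Applying (7) to $B=\rho g^{-1}\mathbb B$ gives $\|gX\|>\rho$ for every nonzero $X\in\Lambda$. Taking $g=I$, Mahler's theorem shows that a subsequence of these lattices converges. The limit satisfies $\|gX\|\ge\rho$ for all $g\in\mathrm{SL}_D(\mathbb R)$ and all its nonzero elements $X$. Lemma 4 gives $D\mid L-1$, a contradiction. ∎

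## VI. Application to MD Sinusoidal Frequency Estimation

As in [4], the $i$-th sampler observes $e^{j2\pi f^Tt}$ in noise, at the points $t\in\mathcal L(M_i^{-T})$. We allow any real frequency $f$, and keep only the samples in a symmetric convex window $\Omega$. The resolution cell of this window is the polar body
$$\Omega^\circ=\{\xi:\ |\xi^Tt|\le1\text{ for all }t\in\Omega\}.$$

**Corollary 1.** *Take the moduli constructed for Theorem 1, with $\rho_0$ sufficiently large. Let $\Omega$ be any symmetric convex body with $\operatorname{vol}(\Omega)\ge2/w$ and $\kappa(\Omega)\le\kappa$. Suppose that the noise has magnitude at most $1/2$ in each sample. Then any two frequencies $f,f'$ consistent with the samples satisfy*
$$f-f'\in\mathcal L(R)+\tfrac23\Omega^\circ.$$

*Proof:* Let $\rho$ be the inradius of $\Omega$. Since $\operatorname{vol}(\Omega)\le2\rho(2\kappa\rho)^{D-1}$, we have $N\rho^D\ge2^{1-D}(N/w)^\varepsilon$. The columns of $M_i^{-T}$ have length $O(N^{-1/D})$, which is therefore $o(\rho)$.

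Fix $i$. At each sample point $t$, the two sinusoids differ by at most one. Hence $(f-f')^Tt$ is congruent modulo one to a number $\vartheta(t)\in[-1/6,1/6]$. If $t$, $t'$, and $t+t'$ are sample points, then $\vartheta(t+t')=\vartheta(t)+\vartheta(t')$, because the discrepancy is an integer of magnitude at most $1/2$.

Choose $\xi_i$ with $\xi_i^Tt=\vartheta(t)$ on the columns of $M_i^{-T}$. Then $x_i=f-f'-\xi_i$ lies in $\mathcal L(M_i)$.

Every sample point in $\Omega/2$ is joined to the origin, inside $\Omega$, by steps along these columns and their negatives. So $\xi_i^Tt=\vartheta(t)$ at all such points. Their convex hull contains $\Omega/4$, and hence $\xi_i\in\frac23\Omega^\circ$.

Put $B=\Omega^\circ/3$. Then $\kappa(B)=\kappa(\Omega)$. The Blaschke–Santaló inequality gives $\operatorname{vol}(B)\le\omega_D^2/(3^D\operatorname{vol}(\Omega))\le w$. By Theorem 1 and (7), all the $x_i$ are equal, so they lie in $\mathcal L(R)$. ∎

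Thus, with $O(N/w)$ samples per sampler, one fixed set of samplers covers a frequency range of volume at least $c^LN(N/w)^{L-1}$. The window may be rotated, sheared, or elongated freely within the stated aspect ratio.

## VII. Conclusion

We studied whether one set of matrix moduli can be nearly optimal for error regions of many shapes. When $L\equiv1\pmod D$, and in the parameter range of Theorem 1, moduli obtained from a division algebra reach the packing bound up to a constant factor, for aspect ratios up to essentially the largest possible. For $L=D+1$, they also handle the unequal error bounds allowed by (11). Diagonal moduli, common-factor moduli, and pairwise gcld conditions all lose a power of the aspect ratio, and for other values of $L$ no moduli have a bounded loss. We have not determined the best constant in Theorem 1, whether $\varepsilon$ can be removed beyond Example 1, or the rate of decay of $\psi$ in Theorem 2.
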